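# A Fourth-Root Law for Chaotic Relaxation with Global Memory and Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study chaotic relaxation in which $N$ components are updated one at a time, each infinitely often and in any order, from data at most $s$ steps old. If each update reads a single past state, the critical Euclidean norm of the iteration matrix is $1/\min\{\sqrt N,\ s^{1/4}+\ln N\}$, up to absolute constant factors. If an update may mix past states, $s^{1/4}$ is replaced by $s^{1/2}$. The logarithm disappears for symmetric matrices, and the convergence results extend to nonlinear maps. For an individual positive definite system we give conditions that are necessary and sufficient up to constant factors. For single-state reads, the necessity concerns convergence that persists when one weakly coupled unknown is adjoined.

## 1. Introduction.

Chazan and Miranker [5] proved that relaxation for $x=Bx+d$ converges for all orders of updating and all bounded delays exactly when $\rho(|B|)<1$. Strikwerda [14] considered a global memory, where every update reads one past state of the whole system, and found the same criterion. In both theorems the nonconvergent process may choose its own bound on the delay. Strikwerda remarked that his process seems to need the longer delay, and asked what becomes of his theorem when the bound is prescribed.

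We answer this question up to constant factors, and the answer separates the two models. Consider the symmetric matrices of norm at most $\beta$, in all dimensions, with $\beta$ small. The delay that they all tolerate is of order $\beta^{-2}$ in the model of Chazan and Miranker and of order $\beta^{-4}$ in that of Strikwerda. Thus a global memory squares the admissible delay. Up to a logarithm, it does the same for almost every symmetric matrix of small random signs.

The closest sufficient condition known to us is due to Bernstein and Dall'Anese [2]. In a related model they allow a Euclidean Lipschitz constant below $1/\sqrt{N_d+1}$, where $N_d$ bounds the number of outdated components. Deterministic results for gradient methods [3, 16] use steps of order $1/s$ and bound the time between updates of a component. Su et al. [15] strengthened the necessity part of the theorem in [5]. Other delay bounds are known when the components are chosen at random [1, 4, 11]. In that setting the early bounds for the two kinds of reads also differed by a square; see [6] for that history and for tight bounds. Here the order is arbitrary, and the time between updates is unrestricted.

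The main new tool is Lemma 3.1, a maximal inequality in $\ell^4$ for paths that change one component at a time. Its proof uses chaining [7]. We also use Ostrowski's energy argument [12] and the jump counting functions of harmonic analysis [10]. A logarithmic loss for the Gauss–Seidel method appears in the work of Oswald [13]. Our nonconvergent processes with delays adapt the constructions of [5] and [14].

Section 2 defines the processes and states the results. Sections 3 to 5 contain the proofs, and Section 6 discusses what remains open.

## 2. Chaotic Relaxation with a Prescribed Delay.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_4$ for the $\ell^4$ norm. Absolute values and inequalities of vectors and matrices are taken entrywise. For a set $S$ of indices, $P_S$ is the coordinate projection and $B_S$ is the principal submatrix. The letters $c$ and $C$ denote positive absolute constants.

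Let $F:\mathbb R^N\to\mathbb R^N$. A process is given by an initial vector $x^0$, an update function $u$, and a shift function $\sigma$. Step $\nu$ changes only the component $i=u(\nu)$, according to

$$x_i^{\nu+1}=F_i(\hat x^\nu),\qquad \hat x^\nu_m=x_m^{\nu-\sigma(\nu,m)}. \tag{2.1}$$

Fix an integer $s\ge1$, called $\bar s$ in [14].

**Condition 1.** Every component is updated infinitely often.

**Condition 2.** $0\le\sigma(\nu,m)\le\min\{s,\nu\}$ for all $\nu$ and $m$.

**Condition 3.** $\sigma(\nu,m)$ does not depend on $m$.

A *general process* satisfies Conditions 1 and 2. A *single-state process* satisfies all three. In the linear case $F(x)=Bx+d$ we assume that $I-B$ is nonsingular. We call $B$ *$s$-stable* for a class of processes if every process in the class converges to the solution.

**Theorem 2.1** ([5, 14]). *For either class, $B$ is $s$-stable for every $s$ if and only if $\rho(|B|)<1$.*

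Define the *critical norm* as the infimum of $\|B\|$ over the real $N$ by $N$ matrices that are not $s$-stable. Our main result determines it.

**Theorem 2.2.** *For all $N\ge2$ and $s\ge1$, the reciprocal of the critical norm lies between $c$ and $C$ times the following quantity.*

| | general processes | single-state processes |
|---|---|---|
| all matrices | $\min\{\sqrt N,\ s^{1/2}+\ln N\}$ | $\min\{\sqrt N,\ s^{1/4}+\ln N\}$ |
| symmetric matrices | $\min\{\sqrt N,\ s^{1/2}\}$ | $\min\{\sqrt N,\ s^{1/4}\}$ |

The convergence assertions come from two nonlinear theorems. In both, the components may be blocks, with $|x_i|$ the Euclidean norm of a block and $N$ the number of blocks. A *round* is an interval of steps $ks\le\nu<k's$ in which every component is updated.

**Theorem 2.3.** *There are absolute constants $c$, $C$ and $\theta<1$ with the following property. Let $F$ have Lipschitz constant $\beta$, where*

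$$\beta\,(s^{1/4}+\ln N)\le c .$$

*Then every single-state process converges to the fixed point $x^\ast$. Once $n\ge1$ consecutive rounds are complete, $\|x^\nu-x^\ast\|\le C\theta^n\|x^0-x^\ast\|$. The same holds for general processes if $s^{1/4}$ is replaced by $s^{1/2}$.*

For gradient maps only small subsystems need to be weakly coupled. The hypothesis is

$$\|P_S(F(x)-F(x'))\|\le\beta\|x-x'\|\quad\text{whenever } x-x' \text{ is supported in } S. \tag{2.2}$$

**Theorem 2.4.** *Let $f$ be strictly convex and continuously differentiable, with bounded sublevel sets. Suppose that $F(x)=x-\nabla f(x)$ satisfies (2.2) for all $|S|\le2s$. If $\beta\le1/(352\,s^{1/4})$, every single-state process converges to the minimizer of $f$. If $\beta\le1/(8s^{1/2})$, every general process does.*

In the linear case this requires that $I-B$ be symmetric positive definite and that $\|B_S\|\le\beta$ for $|S|\le2s$. Neither $N$ nor the condition number enters.

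We next describe what replaces $\rho(|B|)$ for an individual symmetric matrix. For general processes it is

$$\rho_n(B)=\max_{|S|\le n}\rho(|B_S|).$$

For single-state processes we limit the length of the auxiliary sequences used in [14]. A *tour* of length $n$ and amplitude $a$ is a sequence $w^0,\dots,w^n$ with $|w^t|=a$, where $a$ has at most $n$ nonzero components and successive vectors differ in at most one component. Put

$$\tau_n(B)=\max\Big(\sum_{i\in S}\max_t\,(Bw^t)_i^2\Big)^{1/2},$$

where the outer maximum is over $|S|\le n$ and tours of length $n$ with $\|a\|=1$. This is a norm, and $\tau_n(B)\le\|\,|B|\,\|$. For symmetric $B$ and $n\ge N^2$ it equals $\rho(|B|)$, since a tour can then visit the sign pattern of every row.

For $v\in\mathbb R^N$ let

$$B^v=\begin{pmatrix}B-vv^T&-v\\-v^T&0\end{pmatrix}.$$

This matrix describes the original system with the additional unknown $z=-v^Tx$. If $I-B$ is positive definite, so is $I-B^v$.

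**Theorem 2.5.** *Let $B$ be symmetric with zero diagonal, and let $I-B$ be positive definite.*

*(a) For general processes, $B$ is $s$-stable if $\rho_{2s}(B)\le1/8$, and is not $s$-stable if $\rho_{2s}(B)\ge15$.*

*(b) For single-state processes, $B$ and all $B^v$ with $\|v\|\le1/20$ are $s$-stable if $\tau_s(B)\le1/16$. If $\tau_s(B)\ge C$, then some $B^v$ with $\|v\|\le1/20$ is not $s$-stable.*

For such matrices positive definiteness is already necessary for convergence of the Gauss–Seidel method [12]. The last theorem shows that the gain from a global memory is typical.

**Theorem 2.6.** *Let $B$ be symmetric with zero diagonal. Let its entries above the diagonal be independent and uniform on $\{-b,b\}$, where $1/(N-1)\le b\le1/(3\sqrt N)$. Let $s^\ast$ be the largest $s$ for which $B$ is $s$-stable. With probability tending to $1$ as $N\to\infty$,*

$$\frac cb\le s^\ast\le\frac Cb\ \text{ for general processes},\qquad \frac c{b^2\ln N}\le s^\ast\le\frac C{b^2}\ \text{ for single-state processes}.$$

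## 3. Proof of Theorems 2.3 and 2.4.

The first lemma bounds the oscillation of all components of a Lipschitz map along one path. Each component may attain its extreme values at its own times.

**Lemma 3.1.** *Let $x^t=v^t+z^t$ for $0\le t\le s$. Suppose that the increments of $v^t$ are mutually orthogonal, that $|z^t|\le a$, and that $z^t$ differs from $z^{t-1}$ in at most one component. Let $G$ have Lipschitz constant $\beta$, and put $g_i=\max_{t,t'}|G_i(x^t)-G_i(x^{t'})|$. Then*

$$\|g\|_4\le44\,\beta\,\big(\|v^s-v^0\|+2s^{1/4}\|a\|_4\big).$$

**Proof.** Put $L=\|v^s-v^0\|$ and $D=L+2s^{1/4}\|a\|_4$. We may assume that $\beta=1$ and $D>0$. At most $s$ components of $z^t$ change, so Hölder's inequality shows that the path has diameter at most $D$.

For $k\ge0$ let $\delta_k=2^{-k}D$, and let $E_k$ be a maximal subset of the path whose mutual distances exceed $\delta_k$. Then $E_0$ is a single point, and $E_K$ is the whole path for some $K\ge1$.

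We first estimate $|E_k|$. Number the components so that $a_1\ge a_2\ge\cdots$, and put $A_j=a_1^2+\dots+a_j^2$. Let $j(t)$ be the component in which $z^t$ may differ from $z^{t-1}$. The components with $16A_j\le\delta_k^2$ together contribute at most $\delta_k/2$ to the norm of any difference $z^{t'}-z^t$. Hence, if $t<t'$ and $\|x^{t'}-x^t\|>\delta_k$, then

$$\delta_k^2\le8\|v^{t'}-v^t\|^2+32\sum_{t<l\le t'}a_{j(l)}^2\,\mathbf 1[16A_{j(l)}>\delta_k^2].$$

Order the points of $E_k$ in time and sum over consecutive pairs. By orthogonality,

$$(|E_k|-1)\,\delta_k^2\le8L^2+32\sum_{l=1}^s a_{j(l)}^2\,\mathbf 1[16A_{j(l)}>\delta_k^2].$$

Multiply by $\delta_k^2$ and sum over $k$. The ordering gives $a_j^2A_j\le\|a\|_4^4$, and $s\|a\|_4^4\le D^4/16$. Therefore

$$\sum_k|E_k|\,\delta_k^4\le\frac{16}{15}D^4+\frac{32}3L^2D^2+\frac{2048}3\,s\|a\|_4^4\le55D^4. \tag{3.1}$$

For $1\le k\le K$ choose $\pi_k:E_k\to E_{k-1}$ with $\|x-\pi_kx\|\le\delta_{k-1}$, and put

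$$\alpha_{ki}=\max_{x\in E_k}|G_i(x)-G_i(\pi_kx)|.$$

Then $\alpha_{ki}\le\delta_{k-1}$ and $\sum_i\alpha_{ki}^2\le|E_k|\delta_{k-1}^2$. The maps $\pi_k$ join every point to $E_0$, so $g_i\le2\sum_k\alpha_{ki}$.

Define $M_i\ge0$ by $M_i^2=\max_k\alpha_{ki}\delta_{k-1}$. Then $\alpha_{ki}\le\min\{\delta_{k-1},M_i^2/\delta_{k-1}\}$, and summing two geometric series gives $g_i\le8M_i$. By (3.1),

$$\sum_ig_i^4\le8^4\sum_{k,i}\alpha_{ki}^2\delta_{k-1}^2\le8^4\cdot16\cdot55\,D^4\le(44D)^4.\qquad\blacksquare$$

We now divide a process into windows. Window $k$ consists of the steps $ks\le\nu<(k+1)s$, and its states are $x^{ks},\dots,x^{(k+1)s}$. Let $S_k$ be the set of components updated in it, and put

$$y^k=x^{ks},\qquad r^k=P_{S_k}(F(y^k)-y^k).$$

For $i\in S_k$, let $e_i^k$ be the largest distance between $F_i(y^k)$ and a value written to component $i$ in window $k$. Put $e_i^k=0$ for the other $i$. Then

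$$y^{k+1}=y^k+r^k+\xi^k,\qquad|\xi^k|\le e^k. \tag{3.2}$$

Any two states of window $k$ differ entrywise by at most $a^k=|r^k|+2e^k$. Quantities indexed by $-1$ are zero or empty.

We say that the process has *gain* $\gamma$ if there are numbers $h_k\ge\|e^k\|$ such that

$$h_k\le\gamma\,(q_{k-1}+q_k),\qquad\text{where } q_k=\|r^k\|+2h_k. \tag{3.3}$$

Note that $\|a^k\|\le q_k$. Let $R^2$ and $H^2$ be the sums of $\|r^k\|^2$ and of $h_k^2$ over $k_0\le k<K$. Then (3.3) gives $H\le\gamma(q_{k_0-1}+2R+4H)$, so that

$$H\le2\gamma\,(q_{k_0-1}+2R)\qquad\text{if }\gamma\le1/8. \tag{3.4}$$

**Lemma 3.2.** *If (2.2) holds for $|S|\le2s$, then every general process has gain $\beta s^{1/2}$, and every single-state process has gain $44\beta s^{1/4}$.*

**Proof.** A step of window $k$ reads only from states of windows $k-1$ and $k$, and $y^k$ belongs to both. Hence

$$|\hat x^\nu-y^k|\le a^{k-1}+a^k. \tag{3.5}$$

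Take $h_k=\|e^k\|$ and apply (2.2) with $S=S_{k-1}\cup S_k$. This gives $e^k_i\le\beta(q_{k-1}+q_k)$. Since $|S_k|\le s$, the first assertion follows.

For a single-state process take $h_k=s^{1/4}\|e^k\|_4$, which is at least $\|e^k\|$. Let $j$ be $k-1$ or $k$, and write $x^{js+t}=y^j+v^t+z^t$. Here $v^t$ is the restriction of $r^j$ to the components updated in the first $t$ steps of window $j$. The increments of $v^t$ have disjoint supports, $|z^t|\le e^j$, and $z^t$ changes in at most one component per step.

Let $g^j_i$ be the oscillation of $F_i$ over the states of window $j$, for $i\in S_k$. Apply Lemma 3.1 to $w\mapsto P_{S_k}F(y^j+w)$, for $w$ supported in $S_j$. It gives $\|g^j\|_4\le44\beta q_j$. By Condition 3, each $\hat x^\nu$ is itself a state of one of the two windows. Thus $e^k\le g^{k-1}+g^k$, and (3.3) follows. $\blacksquare$

**Lemma 3.3.** *Let $f$ be strictly convex and continuously differentiable, with bounded sublevel sets. Suppose that $F(x)=x-\nabla f(x)$ satisfies (2.2) with $\beta=1/8$ for $|S|\le s$. Then every process of gain $1/8$ converges to the minimizer.*

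**Proof.** Put $\Delta=r^k+\xi^k$. Integrating $\nabla f$ along the segment from $y^k$ to $y^{k+1}$ gives

$$f(y^{k+1})-f(y^k)\le-\langle r^k,\Delta\rangle+\tfrac9{16}\|\Delta\|^2\le-\tfrac38\|r^k\|^2+\tfrac58h_k^2. \tag{3.6}$$

With $k_0=0$, (3.4) gives $H\le R/2$. Hence $f(y^K)\le f(y^0)-\frac7{32}R^2$ for every $K$. It follows that $y^k$ is bounded and that $\sum q_k^2<\infty$. By (3.6), $f(y^k)$ converges.

Suppose that a limit point $\bar y$ has $\nabla f(\bar y)\ne0$, and let $Z=\{i:\nabla_if(\bar y)=0\}$. Choose a closed ball $U$ about $\bar y$ on which $|\nabla_if|$ is bounded away from zero for every $i\notin Z$. Since $r^k\to0$, for large $k$ the relation $y^k\in U$ implies $S_k\subset Z$. By Condition 1, the sequence must leave $U$ after every visit.

Follow a subsequence tending to $\bar y$ to the next exits from $U$. Since $y^{k+1}-y^k\to0$, the exit points have a limit point $\bar y'$ on the boundary of $U$, and $\bar y'-\bar y$ is supported in $Z$. Strict convexity gives $f(\bar y')>f(\bar y)$, which contradicts the convergence of $f(y^k)$.

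Thus $y^k$ tends to the minimizer. So does $x^\nu$, because $\|x^\nu-y^k\|\le q_k$ in window $k$. $\blacksquare$

**Proof of Theorem 2.4.** By Lemma 3.2 the processes in question have gain $1/8$. Apply Lemma 3.3. $\blacksquare$

When there is no energy function we count oscillations instead. Let $v=(v^t)$ be a finite sequence in a Euclidean space. Call intervals $[t_l,t_l']$ *nonoverlapping* if $t_1<t_1'\le t_2<t_2'\le\cdots$. Let $J_\lambda(v)$ be the largest number of nonoverlapping intervals whose increments $v^{t_l'}-v^{t_l}$ have norm greater than $\lambda$, and put

$$Q(v)=\int_0^\infty2\lambda\,J_\lambda(v)\,d\lambda .$$

We use five properties of $Q$.

1. The sum of the squared norms of increments over nonoverlapping intervals is at most $Q(v)$.
2. Deleting terms does not increase $Q$, and repeating a term in place does not change it.
3. If $F$ has Lipschitz constant $\beta$, then $Q(F(v))\le\beta^2Q(v)$.
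4. $Q(v+w)\le4Q(v)+4Q(w)$.
5. $Q(v)\le8\sum_t\|v^t\|^2$.

The first three follow directly from the definition. The last two follow from $J_\lambda(v+w)\le J_{\lambda/2}(v)+J_{\lambda/2}(w)$ and $J_\lambda(v)\le2\,\#\{t:\|v^t\|>\lambda/2\}$.

**Lemma 3.4.** *If $v$ has component sequences $v_1,\dots,v_N$, then*

$$Q(v)\le2\ln(2N)\sum_iQ(v_i),\qquad\sum_iQ(v_i)\le C\ln(2N)\,Q(v).$$

**Proof.** An increment $\Delta$ of norm greater than $\lambda$ satisfies

$$\lambda^2\le\sum_i\min\{|\Delta_i|,\lambda\}^2\le\frac{\lambda^2}2+\sum_i\int_{\lambda/\sqrt{2N}}^\lambda2\mu\,\mathbf 1[|\Delta_i|>\mu]\,d\mu .$$

Consequently

$$\lambda^2J_\lambda(v)\le2\int_{\lambda/\sqrt{2N}}^\lambda2\mu\sum_iJ_\mu(v_i)\,d\mu .$$

Multiplying by $2/\lambda$ and integrating proves the first inequality.

For the second, put $n_j=J_{2^j}(v)$ for $j\in\mathbb Z$, so that $\sum_j4^jn_j\le\frac43Q(v)$. Let $v^{(j)}$ be the sequence that starts at $v^0$ and stays constant, except that it is reset to the current value of $v$ whenever their distance would exceed $2^j$. It is reset at most $n_j$ times.

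The difference $w^{(j)}=v^{(j)}-v^{(j+1)}$ has norm at most $3\cdot2^j$. It vanishes until the first reset, and the resets divide the remaining indices into at most $2n_j$ intervals of constancy. List the values of $|w_i^{(j)}|$ on these intervals in decreasing order as $d_{ij}(1),d_{ij}(2),\dots$, followed by zeros. Then

$$\sum_{i,l}d_{ij}(l)^2\le18\cdot4^jn_j,\qquad\sum_{i,l}d_{ij}(l)\le6\sqrt N\,2^jn_j. \tag{3.7}$$

Let $\bar d_{ij}(n)$ be the average of the first $n$ terms of this list. Hardy's inequality [9] gives $\sum_n\bar d_{ij}(n)^2\le4\sum_ld_{ij}(l)^2$.

Let $p_i(n)$ be the largest $p$ such that $v_i$ has increments of size at least $p$ over $n$ nonoverlapping intervals, or zero if there are not $n$ such intervals. Then $Q(v_i)=\sum_np_i(n)^2$.

Suppose that $2^m\le p_i(n)<2^{m+1}$, and take $n$ intervals attaining this value. Write

$$v=v^0+(v-v^{(m-2)})+\sum_{j\ge m-2}w^{(j)}.$$

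The second term has increments of norm at most $2^{m-1}$. An interval of constancy of $w^{(j)}$ supplies an endpoint to at most two nonzero increments. Hence the sizes of the $n$ increments of $w_i^{(j)}$ sum to at most $2n\bar d_{ij}(n)$. It follows that

$$p_i(n)\le4\sum_{j\ge m-2}\bar d_{ij}(n).$$

Let $\ell=\lceil\log_2\sqrt N\rceil$. Either the terms with $j<m+\ell$ or those with $j\ge m+\ell$ have sum at least $p_i(n)/8$.

In the first case $p_i(n)^2\le64(\ell+2)\sum_j\bar d_{ij}(n)^2$. By Hardy's inequality and (3.7), all these pairs $(i,n)$ contribute at most $C(\ell+2)Q(v)$ to $\sum_{i,n}p_i(n)^2$.

In the second case $n\le2^{3-m}\sum_{j\ge m+\ell}\sum_ld_{ij}(l)$. By (3.7), for each $m$ there are at most $48\sqrt N\,2^{-m}\sum_{j\ge m+\ell}2^jn_j$ such pairs. Each contributes at most $4^{m+1}$. Summing over $m$ gives at most $384\sqrt N\,2^{-\ell}\sum_j4^jn_j\le CQ(v)$. $\blacksquare$

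**Proof of Theorem 2.3.** If $c$ is small, then $\beta\le1/2$, and by Lemma 3.2 the process has gain $1/72$. Put

$$\Theta_k=\|F(y^k)-y^k\|+q_{k-1}.$$

Fix $k_0<K$, and let $R$ and $H$ be as in (3.4). For the sequence $y=(y^{k_0},\dots,y^K)$ put

$$V=\sum_iQ(y_i),\qquad V'=\sum_iQ(F_i(y)).$$

Lemma 3.4 and property 3 give $V'\le C\beta^2\ln^2(2N)\,V$. Thus $V'\le V/8$ if $c$ is small.

Apart from repetitions, $y_i$ consists of $y_i^{k_0}$ followed by the values $F_i(y^k)+\xi_i^k$ for which $i\in S_k$. Write the first term as $F_i(y^{k_0})+(y_i^{k_0}-F_i(y^{k_0}))$. Properties 2, 4 and 5 give

$$V\le4V'+32(\Theta_{k_0}^2+H^2),$$

and so $V\le64(\Theta_{k_0}^2+H^2)$. By (3.2), property 1 and (3.4),

$$R\le\sqrt V+H\le8\Theta_{k_0}+9H\le\tfrac{33}4\Theta_{k_0}+\tfrac12R .$$

Therefore $R^2$, $H^2$ and $V'$ are at most $C\Theta_{k_0}^2$.

Now let $k_0<k_1<\dots<k_n=K$ be window indices that bound consecutive rounds. If $k$ is the last window before $k_l$ in which $i$ is updated, then $k\ge k_{l-1}$ and

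$$|F_i(y^{k_l})-y_i^{k_l}|\le|F_i(y^{k_l})-F_i(y^k)|+e_i^k .$$

For fixed $i$ these intervals $[k,k_l]$ do not overlap. Property 1 gives $\sum_{l\ge1}\|F(y^{k_l})-y^{k_l}\|^2\le2V'+2H^2$. Also $\sum_{l\ge1}q_{k_l-1}^2\le(R+2H)^2$. Hence, with an absolute constant $C_1$,

$$\sum_{l=1}^n\Theta_{k_l}^2\le C_1\Theta_{k_0}^2 .$$

This estimate can be started at any $k_l$. The tails $U_l=\sum_{j=l}^n\Theta_{k_j}^2$ therefore satisfy $U_{l+1}\le\theta^2U_l$, where $\theta^2=C_1/(1+C_1)$.

Take $k_0=0$. A round remains a round when it is lengthened, so $\Theta_k\le C\theta^n\Theta_0$ for all $k\ge k_n$. Finally, $\Theta_0\le2\|x^0-x^\ast\|$, and in window $k$ we have $\|x^\nu-x^\ast\|\le2\Theta_k+\Theta_{k+1}$. Condition 1 supplies infinitely many rounds, and the theorem follows. $\blacksquare$

## 4. Proof of Theorem 2.2.

We need the constructions of [5] and [14] for a principal submatrix, with explicit delays. Following differences of iterates makes it easy to start from a single vector.

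**Lemma 4.1.** *Suppose that $|S|=n$ and $\rho(|B_S|)\ge1$. Then $B$ is not $s$-stable for general processes if $s\ge3n$, and is not $s$-stable for single-state processes if $s\ge4n^2+1$.*

**Proof.** By the Perron–Frobenius theorem there is a nonzero $p\ge0$ with $p^T|B_S|\ge p^T$. Choose $j\in S$ with $p_j>0$. Since $I-B$ is nonsingular, we can choose $x^0$ so that updating $j$ changes it. This one step is the initial stage.

Every later stage begins with one update of shift zero. These opening updates run through $1,\dots,N$ in rotation, which ensures Condition 1. All other updates are in $S$.

*General processes.* Suppose that two states of a stage agree outside $S$, and let $\delta$ be the absolute value of their difference on $S$. By mixing these states, we can give each $i\in S$ either of two values that differ by $(|B_S|\delta)_i$. In the next stage write the $n$ larger values and then the $n$ smaller values. This produces two states, $n$ steps apart, that agree outside $S$ and differ by $|B_S|\delta$ on $S$. The shifts are at most $3n$.

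*Single-state processes.* For $j\in S$, let $\delta_j$ now be the oscillation of $(Bx)_j$ over the states of a stage. By reading one of those states, we can give component $j$ either of two values that differ by $\delta_j$. In the next stage treat each $i\in S$ in turn. Use $n$ steps to choose among these values so as to maximize $(Bx)_i$, and $n$ more to minimize it. The new oscillation vector is at least $|B_S|\delta$. A stage has $2n^2+1$ steps, so the shifts are at most $4n^2+1$.

In both constructions $p^T\delta$ is positive at the initial stage and never decreases. Hence neither process converges. $\blacksquare$

**Proof of Theorem 2.2.** If $\|B\|<N^{-1/2}$, the row sums of $|B|$ are less than $1$, and Theorem 2.1 applies. Together with Theorem 2.3 this gives the lower bounds on the critical norm for all matrices. For symmetric matrices use Theorem 2.4 instead, with $f(x)=\frac12x^T(I-B)x-d^Tx$.

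For the upper bounds, let $n\le N$ be a power of two. Let $W$ be the symmetric Sylvester–Hadamard matrix of order $n$, which has entries $\pm1$ and satisfies $W^2=nI$. Let $B$ be $-W/n$, extended by zeros. Then $\|B\|=n^{-1/2}$ and $\rho(|W/n|)=1$.

Take $n$ as large as Lemma 4.1 permits. This gives a symmetric matrix that is not $s$-stable. Its norm is at most $C/\min\{\sqrt N,s^{1/2}\}$ for general processes and $C/\min\{\sqrt N,s^{1/4}\}$ for single-state processes. For $s<5$ the matrix $-I$ suffices.

It remains to produce the logarithm. Put $b_{ii}=0$ and

$$b_{ij}=\frac1{\lambda_i\,(i-j)}\quad(i\ne j),\qquad\lambda_i=\sum_{j\ne i}\frac1{|i-j|}\ge\ln N .$$

By Hilbert's inequality [9], the matrix with zero diagonal and other entries $1/(i-j)$ has norm at most $\pi$. Thus $\|B\|\le\pi/\ln N$. That matrix is skew-symmetric, so $I-B$ is nonsingular.

Take $d=0$ and apply the Gauss–Seidel method to $x^0=(-1,\dots,-1)$. If the first $i-1$ components have become $1$, component $i$ becomes $\sum_{j\ne i}b_{ij}\operatorname{sign}(i-j)=1$. Each sweep therefore reverses the sign of the vector. This process has shift zero and belongs to both classes.

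Taking the example of smaller norm completes the proof. $\blacksquare$

## 5. Proof of Theorems 2.5 and 2.6.

We use the following observation. Let $a\ge0$ have at most $n$ nonzero components, and let $w^0,\dots,w^n$ change in at most one component per step, with $|w^t|\le a$. The path is determined by its initial components and the $n$ values written, each lying in an interval $[-a_j,a_j]$. It is therefore a convex combination of tours of amplitude $a$.

**Proof of Theorem 2.5.** *Sufficiency.* Take $h_k=\|e^k\|$. For a general process, (3.5) gives $e^k\le P_{S_k}|B|(a^{k-1}+a^k)$. Since $|B|$ is symmetric, the process has gain $\rho_{2s}(B)$.

For a single-state process, apply the observation to $x^\nu-y^k$ in each of the windows $k-1$ and $k$. This gives

$$\|e^k\|\le\tau_s(B)\,(\|a^{k-1}\|+\|a^k\|),$$

so the process has gain $\tau_s(B)$.

Both $\rho_{2s}(B)$ and $\tau_s(B)$ bound $\|B_S\|$ for $|S|\le s$. Thus Lemma 3.3 applies whenever the relevant quantity is at most $1/8$. This argument does not use the zero diagonal, so it also covers $B^v$, for which

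$$\tau_s(B^v)\le\tau_s(B)+\|v\|^2+\|v\|<1/8 .$$

*Necessity in (a).* Positive definiteness gives $|b_{ij}|<1$, so $\rho_{2s}(B)<9$ if $s\le5$. Otherwise put $n=\lfloor s/3\rfloor\ge2$. Restrict a Perron vector of a principal submatrix of $|B|$ of order $m>n$ to a random set of $n$ indices, and average the quadratic form. This gives $\rho_m(B)\le\frac{m-1}{n-1}\rho_n(B)$.

Since $2s\le6n+4$, we have $\rho_{2s}(B)\le15\rho_n(B)$. If $\rho_{2s}(B)\ge15$, Lemma 4.1 applies.

*Necessity in (b).* Since $\tau_s(B)\le s$, we may assume that $s\ge10$. Put $n=\lfloor s/10\rfloor$. Cut the rows, the support and the time interval of a tour into at most $20$ pieces each. The triangle inequality gives $\tau_s(B)\le20^3\tau_n(B)$. For a suitable $C$ we therefore have $\tau:=\tau_n(B)\ge3200$.

Let the set $S$ and the tour $w$ attain $\tau$. Let $a$ be the amplitude and $T$ its support. Put $g_i=\max_t|(Bw^t)_i|$ for $i\in S$, and $g_i=0$ otherwise. Choose

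$$v=(a+g/\tau)/40,$$

so that $\|v\|\le1/20$. Since $|w^t/40|\le P_Tv$, the observation gives a tour $\tilde w$ of amplitude $P_Tv$ such that

$$\sum_{i\in S}v_i\max_t|(B\tilde w^t)_i|\ge\frac{v^Tg}{40}\ge\frac\tau{1600}\ge2 .$$

Put $g_i'=\max_t|((B-vv^T)\tilde w^t)_i|$. Then $\sum_{i\in S}v_ig_i'\ge2-\|v\|^4\ge1$.

Start the process for $B^v$ with an update that changes the additional unknown $z$. Suppose that the last two states differ only in $z$, by an amount $\zeta>0$. Reading them offers each $j\in T$ two values of the form $\mu_j\pm\zeta v_j/2$. The next stage has four parts.

1. Make one update of shift zero, taking the $N+1$ components in rotation.
2. Using the offered values, move the components in $T$ through $\mu+\zeta\tilde w^t/2$ for $0\le t\le n$, and then through $\mu-\zeta\tilde w^t/2$. This takes at most $4n$ steps. The resulting states offer each $i\in S$ two values that differ by $\zeta g_i'$.
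3. Write all the larger values on $S$, and then all the smaller ones. The two resulting states offer $z$ values that differ by $\zeta\sum_{i\in S}v_ig_i'\ge\zeta$.
4. Write these two values of $z$ in succession.

Every update reads a single state, with shift at most $6n+3\le s$. The stage can be repeated indefinitely, and $\zeta$ never decreases. Hence the process does not converge. $\blacksquare$

**Proof of Theorem 2.6.** By the theorem of Füredi and Komlós [8], $\|B\|/(b\sqrt N)\to2$ in probability. Hence $I-B$ is positive definite with probability tending to $1$.

For $n\le N$ we have $\rho_n(B)=(n-1)b$. Lemma 4.1 with $n=\lceil1/b\rceil+1$ gives both upper bounds, and Theorem 2.5(a) gives the lower bound for general processes.

Now let $s=\lfloor c/(b^2\ln N)\rfloor$. The quantity $\tau_s(B)$ is at most the largest norm of a matrix $M=(\varepsilon_{ij}b_{ij})_{i\in S,\,j\in T}$ with $|S|,|T|\le s$, where the rows of $\varepsilon$ are sign patterns taken from one tour of length $s$. Such an array is specified by the two sets, the initial signs, the sign changes and one time for each row. There are at most $(N+1)^{2s}\,2^s(s+1)^{2s}$ choices.

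For each choice take $1/4$-nets of the two unit spheres, with at most $9^s$ points each. Then $\|M\|\le2\max p^TMp'$, with $p$ and $p'$ in the nets. Each $p^TMp'$ is a sum of independent signs whose squared coefficients total at most $2b^2$. By Hoeffding's inequality it exceeds $1/32$ with probability at most $\exp(-1/(4096b^2))$. Since $s\le N^2$,

$$\Pr\{\tau_s(B)>1/16\}\le\exp\Big(Cs\ln N-\frac1{4096\,b^2}\Big).$$

For small $c$ this tends to zero, and Theorem 2.5(b) completes the proof. $\blacksquare$

## 6. Conclusions and Discussion.

Condition 3 has no effect on convergence when all bounded delays are allowed. With a prescribed bound it changes the square-root dependence on the delay to a fourth-root dependence, and both exponents are sharp. The distinction disappears, up to constants, only when $s$ reaches the order $N^2$.

For the matrices of Theorem 2.5, squaring the delay is also the most that Condition 3 can achieve, up to a constant scaling of the matrix. Suppose that $B$ is $(16s^2+1)$-stable for single-state processes. Lemma 4.1 gives $\rho_{2s}(B)<1$, so $B/8$ is $s$-stable for general processes.

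We have not optimized the constants, and they are too large for practical use. Delays are counted in updates of one component or block, so simultaneous updates must be counted separately.

Theorem 2.5(b) does not assert that a large value of $\tau_s(B)$ makes $B$ itself unstable. A criterion for single-state processes that avoids the additional unknown remains to be found. We also do not know whether the logarithm in Theorem 2.6 is needed.
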